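# Compression Is Universal Privacy: Sharp Laws Below Decision Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

If a representation keeps some but not all of the task information, then some equally useful alternative protects some attribute better. This impossibility leaves open what to release, and how far from ideal the best release must be. We answer both questions for every task with finitely many labels. Define the *regret* of a release as its largest excess leakage, in nats, over all attributes, all side information and all equally useful competitors. We prove that the Information Bottleneck encoder has at most twice the minimax regret, and that this factor is tight. We then determine the size of the regret. Two releases that together lose δ of the I available nats must share at least R(δ log(eI/δ)) nats, where R is the bottleneck curve, and the logarithm is necessary. Averaged over scales, the logarithm disappears: the area under the regret curve lies between 1/e and 1 times the entropy of the minimal sufficient statistic, and 1/e is optimal. For piecewise smooth tasks near sufficiency, the minimax regret converges to exactly half a bit per dimension of the posterior.

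## 1 Introduction

The publisher of a representation rarely knows what it will be used to infer. Anonymous (2027) asks for a release Z of an input X that is useful for a decision Y and is at least as private as each equally useful competitor, whatever the attribute. That paper proves that such a release exists only at zero and at full utility. For a finite number of decision classes, it also bounds from above the utility that a small tolerance can buy. It concludes that, below sufficiency, compression gives no general protection, and it leaves comparisons through mutual information open.

Trained representations are essentially never exactly sufficient, so the impossibility covers the case that matters. The designer must still publish something:

> *Which release comes closest to protecting every attribute as well as a defence built for that attribute, and how close does it come?*

We measure closeness by excess mutual information. Within a factor of two, the answer to the first question is the most compressed release. Exact universality remains impossible, but no other design can remove more than half of the bottleneck's excess leakage. The answer to the second question can be read from the bottleneck curve.

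**Contributions.**

1. **What to release** (Theorem 1). The regret of any release is fixed, within a factor of two, by its rate I(X;Z) and one curve that depends only on the task. The bottleneck encoder is therefore 2-optimal at every utility.
2. **Useful releases overlap** (Theorem 2). Two nearly sufficient releases share at least the bottleneck rate at a logarithmically larger loss. This locates the regret of every release in the information plane. A task on the edges of a hypercube shows that the logarithm is necessary.
3. **An area law** (Theorem 3). For every task, the regret integrated over scales matches the bottleneck curve up to the constant e, which is optimal.
4. **Half a bit per dimension** (Theorem 4). We find the exact price of universality for deterministic labels at all utilities, and its exact limit near sufficiency for piecewise smooth tasks.

Appendix A gives the remaining details of the statements. Appendix B contains the proofs.

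## 2 Related Work

**Unknown attributes.** The privacy funnel minimises leakage about one named attribute (Makhdoumi et al., 2014). Atashin et al. (2021) argue that compression limits leakage about unknown attributes, since I(S;Z) ≤ I(X;Z). That bound also charges a release for what every useful competitor must reveal. Stadler et al. (2024) show that useful representations generally leak more than the label. We study leakage relative to the best competitor. This comparison, and the erasure and subgroup constructions used below, come from Anonymous (2027), building on Blackwell (1953) and Bahadur (1954). Divergence-based versions of Le Cam's deficiency are studied by Raginsky (2011).

**Common information.** Two exactly sufficient statistics both determine the minimal one. This is a form of the double Markov lemma (Csiszár & Körner, 2011), which Hayashi & Zhao (2026) extend to quantum systems. Shannon inequalities like our Lemma 1 appear in work on approximate common information (Makarychev et al., 2002) and natural latents (Wentworth & Lorell, 2025). Applied to the label, Lemma 1 certifies at most I(X;Y) nats of overlap. Theorem 2 certifies a bottleneck rate, which can be arbitrarily larger.

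**Bottlenecks and learning curves.** The bottleneck is due to Tishby et al. (1999). Kolchinsky et al. (2019) analyse it for deterministic labels. Jeon et al. (2022) bound Bayesian learning curves by the bottleneck curve, and we use their comparison between repeated labels and compressed proxies. Zadik (2026) compares integrated estimation and rate-distortion curves in Gaussian noise. To our knowledge, none of these works determines the minimax excess leakage.

## 3 Preliminaries

**Tasks and releases.** The input X takes values in a standard Borel space. The decision Y takes k values and has conditional law $p_x$. We assume $I:=I(X;Y)>0$ and use natural logarithms. The *quotient*, or minimal sufficient statistic, is $\pi=p_X$. Its entropy $H(\pi)$ may be infinite.

A *release* is a finite-valued, possibly randomised function of X. Different releases and Y are conditionally independent given X. The *rate* of Z is $I(X;Z)$, and its *loss* is
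$$\ell(Z)=I-I(Z;Y)=I(X;Y\mid Z).$$
Conditional independence gives
$$I(X;Z\mid W)=I(X;Z)-I(Z;W).\tag{1}$$

**Two curves.** For $\Delta>0$, the *bottleneck curve* and the *overlap curve* are
$$R(\Delta)=\inf_{\ell(Z)\le\Delta}I(X;Z),\qquad C(\Delta)=\inf_{\ell(A),\,\ell(B)\le\Delta}I(A;B).$$
The curve R is finite, non-increasing and convex by time-sharing. It vanishes for $\Delta\ge I$.

**Definition 1 (Regret).** The regret of Z against competitors of loss at most Δ, and the minimax regret at loss D, are
$$\operatorname{reg}_\Delta(Z)=\sup_{\ell(W)\le\Delta}I(X;Z\mid W),\qquad \rho(D,\Delta)=\inf_{\ell(Z)\le D}\operatorname{reg}_\Delta(Z).$$
At equal utility we write $\rho(\Delta)=\rho(\Delta,\Delta)$.

**Attributes and attackers.** An attacker wants to infer S and already knows T. The pair (S,T) is generated from X by an arbitrary kernel, independently of the coins of the releases.

**Proposition 1 (Regret is excess leakage).** *For all S, T and every W with $\ell(W)\le\Delta$,*
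$$I(S;Z\mid T)-I(S;W\mid T)\le\operatorname{reg}_\Delta(Z).$$
*If $P_X$ is atomless, the supremum of the left side equals the right side. If Z is deterministic, this holds for every $P_X$, with T constant.*

Regret also controls the tolerance used by Anonymous (2027). By Pinsker's inequality, the kernel $P_{Z|W}$ simulates Z from W with mean total variation error at most $\sqrt{\operatorname{reg}_\Delta(Z)/2}$.

## 4 Contributions: the theory of approximate universal privacy

### 4.1 The bottleneck is optimal within a factor of two

**Theorem 1 (Compression determines regret).** *For every task, every $\Delta>0$ and every release with $\ell(Z)\le\Delta$,*
$$\tfrac12\big(I(X;Z)-C(\Delta)\big)\ \le\ \operatorname{reg}_\Delta(Z)\ \le\ I(X;Z)-C(\Delta).$$
*Consequently $\frac12(R-C)\le\rho\le R-C$, and*
$$\operatorname{reg}_\Delta(Z)\le 2\rho(\Delta)+\big(I(X;Z)-R(\Delta)\big).$$
*An optimal bottleneck encoder thus has at most twice the minimax regret. The factor two is attained.*

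Take two useful competitors that share as little as possible. Whatever Z reveals beyond their overlap is missing from one or the other, so at least half of it is missing from one of them. The argument does not use the definition of usefulness. It applies equally to competitors specified by an accuracy target or an architecture.

### 4.2 Useful releases overlap

It remains to understand C, which is defined by a joint minimisation over two encoders.

**Theorem 2 (Overlap inequality).**

*(a) If $\ell(A)+\ell(B)\le\delta$ with $0<\delta\le I$, then*
$$I(A;B)\ \ge\ R\Big(\delta\log\frac{eI}{\delta}\Big).$$

*(b) For every $c<\frac12$, there are tasks with arbitrarily small $\delta/I$ on which this fails when the argument of R is multiplied by c.*

The inequality does not depend on the number of inputs, labels or decision classes. Its proof draws repeated labels from $p_X$. They collect the bottleneck rate geometrically fast, while the information they hold beyond A and beyond B grows only linearly.

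Put $\Delta^+=2\Delta\log\frac{eI}{2\Delta}$ for $\Delta\le I/2$, and $\Delta^+=I$ for $I/2<\Delta\le I$.

**Corollary 1 (The information plane measures regret).** *Every release with $\ell(Z)\le\Delta\le I$ satisfies*
$$\frac{\Delta}{\Delta^+}\big(I(X;Z)-R(\Delta^+)\big)\ \le\ \operatorname{reg}_\Delta(Z)\ \le\ I(X;Z)-R(\Delta^+).$$

The two sides differ by a factor $O(\log(eI/\Delta))$. At 70% of full utility, the factor is about three. Appendix A gives two tasks whose bottleneck curves agree within one nat on $[\Delta,\infty)$ while their minimax regrets differ by a logarithmic factor.

### 4.3 An area law

The logarithm is needed at a single scale, but not on average.

**Theorem 3 (Area law).** *For every task, $0<\Delta\le I$ and $0<\lambda\le1$,*
$$\frac{\lambda}{e}\,R(e\Delta)\ \le\ \int_\Delta^I\rho(u,\lambda u)\,\frac{du}{u}\ \le\ \lambda R(\Delta).$$
*In particular,*
$$\frac{H(\pi)}{e}\ \le\ \int_0^I\rho(u)\,\frac{du}{u}\ \le\ H(\pi).$$
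*The prefactor $1/e$ is optimal for every λ. The prefactor 1 cannot be lowered uniformly in λ.*

The quotient is the safest release at sufficiency. Its entropy is also, up to a constant, the total regret that cannot be avoided below sufficiency.

### 4.4 Exact prices

Call a task *piecewise smooth* if the law of $p_X$ splits into countably many pieces, each with a density on a smooth manifold. Its *dimension* d is the mean dimension of the pieces (Appendix A). A finite quotient has d = 0. If X has a density and $p_x$ is the softmax output of a ReLU network, d is the expected rank of the Jacobian of $x\mapsto p_x$.

**Theorem 4 (Exact laws).**

*(a) If Y is a function of X, then $\rho(D,\Delta)=\Delta(1-D/I)$ for $0\le D\le I$ and $0<\Delta\le I$.*

*(b) For every piecewise smooth task of dimension d and every $\lambda>0$,*
$$\lim_{D\to0}\rho(D,\lambda D)=\frac d2\log(1+\lambda).$$
*The limit is attained by releasing independent draws from $p_X$, as few as suffice to reach loss D.*

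Fix a tolerance of ε nats. By (a), the best utility against competitors of utility $\tau<I$ is exactly $\min\{I,\ \varepsilon/(1-\tau/I)\}$. By (b), when $d>0$, the least loss against competitors of loss $\Delta\to0$ is
$$(1+o(1))\,\frac{\Delta}{e^{2\varepsilon/d}-1}.$$
At equal utility, the regret tends to d/2 bits. For piecewise smooth tasks, near sufficiency therefore allows vanishing regret exactly when the quotient is discrete.

### 4.5 Robustness: attackers without side information

**Proposition 2.** *Let $P_X$ be atomless, $0<\Delta\le v$ and $\alpha=\Delta/v$, and let h be the binary entropy. For every release Z,*
$$\sup_{S,\ \ell(W)\le\Delta}\big[I(S;Z)-I(S;W)\big]\ \ge\ \alpha\big(I(X;Z)-R(v)\big)-h(\alpha),$$
*even when S is restricted to deterministic attributes.*

Corollary 1 therefore also describes excess leakage without side information, with at most one bit subtracted from its lower bound.

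## 5 Discussion

**Implications for learned representations.** When the attribute is unknown, the rate is the right quantity to minimise. Optimisation error enters Theorem 1 additively, which matters because the exact problem is NP-hard (Bruno & Vaccaro, 2026). The optimal regret need not be small. Theorems 3 and 4 identify tasks on which naming the attribute is worth many bits.

**Scope.** The results concern a known distribution and unbounded attackers, and we report no experiments. Our lower bounds are in nats and do not imply lower bounds in total variation. For randomised releases, the factor two and the exact laws allow the attacker side information. Two constants remain undetermined: the best c in Theorem 2, between ½ and 1, and the upper prefactor in Theorem 3 at λ = 1, between log 2 and 1.

## 6 Conclusion

Below sufficiency, the most compressed useful release is within a factor of two of the safest one. The bottleneck curve determines its regret up to a necessary logarithm at each utility, and up to a constant across utilities. Close to sufficiency, each dimension of a smooth posterior costs half a bit.

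## A Full statements

**Theorem 2(b) (full).** Let $K\ge2$ and $\Delta_K=\log\frac K{K-1}$. There is a task with $I=\log2+\Delta_K$ and two releases A, B, each of loss $\Delta_K$, such that
$$I(A;B)<R(v)\quad\text{for every }0<v<\frac{\log K}{K-1}.$$
There is also a second task, with curves $R'$ and $\rho'$, such that $R'\le R\le R'+1$ on $[\Delta_K,\infty)$ and, for every $t\ge1$,
$$\rho(t\Delta_K)\ge\tfrac12(\log K-t),\qquad \rho'(t\Delta_K)\le t.$$

**Piecewise smooth tasks.** We require countably many disjoint Borel sets $B_i$ that together contain $p_X$ almost surely. Given $p_X\in B_i$, the law of $p_X$ must have a density with respect to volume on a smooth embedded $d_i$-dimensional submanifold of the relative interior of a face of the simplex. Atoms have $d_i=0$. The dimension is $d=\sum_iP(p_X\in B_i)\,d_i$.

For example, suppose X has a Euclidean density, and $x\mapsto p_x$ is smooth, strictly positive and of locally constant rank on an open set of probability one. The constant rank theorem writes the law of $p_X$ as a countable mixture of laws with densities on submanifolds. Assign each point to the first manifold of least dimension that contains it. A manifold is null for every higher-dimensional component, so this gives the required sets, with d equal to the expected rank.

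**Two cited results.** Beyond standard facts, the proofs use only the following.

*Purification* (Dvoretzky et al., 1951). Let $P_X$ be atomless, let $f_1,\dots,f_N$ be integrable, and let κ be a kernel into a finite set. There is a measurable g such that $E[f_i(X)\mathbf 1\{g(X)=w\}]=E[f_i(X)\kappa(w\mid X)]$ for all i and w.

*Smooth families* (Clarke & Barron, 1994). Let θ be uniform on a closed cube in $\mathbb R^r$. Let $\theta\mapsto p_\theta$ smoothly embed a neighbourhood of the cube into the strictly positive laws on a finite set. For n independent draws $Y^n$ from $p_\theta$, the difference $I(\theta;Y^n)-\frac r2\log n$ has a finite limit.

## B Proofs

Let $Y_1,Y_2,\dots$ be fresh draws from $p_X$, independent given X, and let $Y^n=(Y_1,\dots,Y_n)$. Write
$$\ell_n=\ell(Y^n),\qquad F_n=I(X;Y^n)=\sum_{j<n}\ell_j,\qquad n(u)=\min\{n:\ell_n\le u\}.$$
The sequence $\ell_n$ is non-increasing, and $\ell_0=I$.

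**Lemma 1.** *Any three releases satisfy $I(A;B)\ge I(X;G)-I(X;G\mid A)-I(X;G\mid B)$.*

*Proof.* By the chain rule, $I(A;G)\le I(A;B)+I(A;G\mid B)$. Data processing gives $I(A;G\mid B)\le I(X;G\mid B)$. By (1), $I(A;G)=I(X;G)-I(X;G\mid A)$. □

**Lemma 2 (Repeated labels).**

*(a) $I(X;Y^n\mid W)=\sum_{j<n}\ell(W,Y^j)\le n\,\ell(W)$. Hence $F_n\le R(u)+nu$ for all $u>0$.*

*(b) For every input law, $\ell_n\le(k-1)/(n+1)$.*

*(c) If J is a finite-valued function of π, then $H(J\mid Y^n)\to0$, and $\sup_{\ell(W)\le u}H(J\mid W)\to0$ as $u\to0$.*

*(d) $R(u)\to H(\pi)$ as $u\to0$.*

*Proof.* (a) Use the chain rule and the fact that observing more cannot increase the loss. Then use $F_n\le I(X;W)+I(X;Y^n\mid W)$.

(b) This is the classical bound for Laplace's rule $\hat p(y)=(N_y+1)/(n+k)$, where $N_y$ counts the occurrences of y. For fixed p and $p(y)>0$, we have $E[1/(N_y+1)]\le1/((n+1)p(y))$. Jensen's inequality gives
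$$E\,\mathrm{KL}(p\|\hat p)\le\log\sum_yp(y)^2\,E\frac1{\hat p(y)}\le\log\frac{n+k}{n+1}\le\frac{k-1}{n+1}.$$
The Bayes predictor does at least as well on average.

(c) By the law of large numbers, the infinite sample determines π. Martingale convergence gives the first claim. The second follows from $H(J\mid W)\le H(J\mid Y^n)+n\,\ell(W)$.

(d) We have $F_n\le H(\pi)$, and (c) gives $F_n\to H(\pi)$. Also $F_n-nu\le R(u)\le F_{n(u)}$ for every n. □

**Lemma 3 (Dilution).** *For $0<\Delta\le v$ and every release Z,*
$$\operatorname{reg}_\Delta(Z)\ge\frac\Delta v\operatorname{reg}_v(Z)\ge\frac\Delta v\big(I(X;Z)-R(v)\big).$$

*Proof.* Let $\ell(V)\le v$ and $\alpha<\Delta/v$. Let W publish an independent coin, followed by V with probability α and by $Y^n$ otherwise. For large n, $\ell(W)\le\Delta$. Moreover $I(X;Z\mid W)\ge\alpha I(X;Z\mid V)$, which proves the first inequality. The second follows from (1) and $I(Z;V)\le I(X;V)$. □

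**Proof of Proposition 1.** The chain rule and data processing give
$$I(S;Z\mid T)-I(S;W\mid T)\le I(S;Z\mid W,T)\le I(S,T;Z\mid W)\le I(X;Z\mid W).$$
If Z is deterministic, the attribute S = Z with constant T gives equality, by (1).

If $P_X$ is atomless, purify $P_{W|X}$ against the functions $p_x(y)$ and $P(Z=z\mid x)$. The resulting $W'=g(X)$ has the same joint law with Y as W has, and likewise with Z. So $\ell(W')=\ell(W)$ and, by (1), $I(X;Z\mid W')=I(X;Z\mid W)$. Use the competitor $W'$ with $S=X$ and $T=W'$. □

**Proof of Theorem 1.** For any A and B of loss at most Δ, Lemma 1 with G = Z gives
$$2\operatorname{reg}_\Delta(Z)\ge I(X;Z)-I(A;B).$$
Optimising over A and B proves the lower bound. For the upper bound, Z and any competitor W form an admissible pair in the definition of C. Hence $I(Z;W)\ge C(\Delta)$, and (1) applies. Taking infima over Z bounds ρ. The last inequality follows by writing $I(X;Z)-C=(R-C)+(I(X;Z)-R)$.

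For tightness, let X = Y consist of two independent fair bits, and let $\Delta=\log2$. The first bit is an optimal bottleneck encoder, since its rate equals its utility. Against the second bit, its regret is $\log2$. Theorem 4(a), proved below, gives $\rho(\Delta)=\frac12\log2$. □

**Proof of Theorem 2(a).** Put $v=\delta\log(eI/\delta)\le I$. The claim is trivial if v = I, so assume v < I. Choose a supporting line of R at v:
$$R(u)\ge c-\beta u\quad(u>0),\qquad R(v)=c-\beta v.$$
Since $R(I)=0$, we have $c\le\beta I$. Data processing gives $R(v)\ge I-v$. Thus $I-v\le\beta(I-v)$, and $\beta\ge1$.

The release $Y^n$ has rate $F_n$ and loss $\ell_n$, so $F_n\ge c-\beta\ell_n$. Therefore
$$c-F_{n+1}=c-F_n-\ell_n\le(1-1/\beta)(c-F_n).$$
By induction, $c-F_n\le\beta I(1-1/\beta)^n$. Lemma 1 with $G=Y^n$ and Lemma 2(a) now give, for every integer $n\ge0$,
$$I(A;B)\ge c-\beta I(1-1/\beta)^n-n\delta.\tag{2}$$

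Write $t=\beta\log(I/\delta)=n+s$ with $0\le s<1$. Average (2) at n and n+1 with weights 1−s and s. Because $(1-1/\beta)^n(1-s/\beta)\le e^{-t/\beta}=\delta/I$,
$$I(A;B)\ge c-\beta\delta-t\delta=c-\beta v=R(v).\qquad\square$$

**Proof of Corollary 1.** Theorem 2(a) with $\delta=2\Delta$ gives $C(\Delta)\ge R(\Delta^+)$ for $\Delta\le I/2$. For larger Δ this is trivial. Theorem 1 gives the upper bound and Lemma 3 the lower bound. □

**Proof of Theorem 2(b).** Let X be a uniformly random edge of the hypercube $\{0,1\}^K$. It consists of a direction J and a bit $X_f$ for each $f\ne J$. Let $Y=(F,X_F)$, with F uniform among the coordinates other than J. Then $H(Y)=\log2K$ and $H(Y\mid X)=\log(K-1)$, so $I=\log2+\Delta_K$.

Let A and B be the endpoints of X of even and odd parity. Given either endpoint, Y is uniform on K values, so both have loss $\Delta_K$. Together they determine X, and there are $K2^{K-1}$ edges. Hence
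$$I(A;B)=(K-1)\log2-\log K.\tag{3}$$

For any release V, conditioning on J and using subadditivity of entropy gives
$$\ell(V)\ge I(X;Y\mid V,J)=H(X_F\mid F,V,J)\ge\frac{H(X\mid V,J)}{K-1}.$$
Also $I(X;V)\ge I(X;V\mid J)=(K-1)\log2-H(X\mid V,J)$. Therefore
$$R(v)\ge(K-1)(\log2-v).\tag{4}$$
By (3) and (4), $I(A;B)<R(v)$ whenever $v<\log K/(K-1)$. With $\delta=2\Delta_K$ and $K\to\infty$, this threshold is $(\frac12+o(1))\,\delta\log(eI/\delta)$. Since $(K-1)\Delta_K\le1$, Theorem 1 also gives $\rho(t\Delta_K)\ge\frac12(\log K-t)$.

For the second task, let X be uniform on $\{0,1\}^{K-1}$ and $Y=(F,X_F)$, with F uniform. Every W satisfies $H(X\mid W)\le(K-1)\ell(W)$, with equality for random erasures of X. So $R'(v)=(K-1)(\log2-v)_+$, and releasing X shows that $\rho'(t\Delta_K)\le t$. In the first task, random erasures of A give
$$R(v)\le(K-1)(\log2+\Delta_K-v)_+\le R'(v)+1\qquad(v\ge\Delta_K),$$
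and (4) gives $R\ge R'$. □

**Proof of Theorem 3.** By Lemma 3, $\rho(u,\lambda u)/u$ is non-increasing in u, and hence measurable.

*Upper bound.* Releasing $Y^{n(u)}$ gives $\rho(u,\lambda u)\le\lambda u\,n(u)$, by Lemma 2(a). Since n(u) counts the indices j with $\ell_j>u$,
$$\int_\Delta^In(u)\,du=\sum_j(\ell_j-\Delta)_+=F_{n(\Delta)}-n(\Delta)\Delta\le R(\Delta).$$

*Lower bound.* Lemma 3 with v = eu gives $\rho(u,\lambda u)\ge\frac\lambda e(R(u)-R(eu))$. Since R vanishes beyond I,
$$\int_\Delta^I\big(R(u)-R(eu)\big)\frac{du}u=\int_\Delta^{e\Delta}R(u)\frac{du}u\ge R(e\Delta).$$
Letting $\Delta\to0$ and using Lemma 2(d) gives the statement about $H(\pi)$.

*Optimality of 1/e.* Let $X=(X_1,\dots,X_m)$ be uniform on $\{1,\dots,q\}^m$. Fix $\eta>0$. Put $u_r=e^{-\eta r}\log2$ for $0\le r<m$, and $u_m=0$. To draw Y, choose a level j with probability $(u_{j-1}-u_j)/\log2$, and choose a uniformly random function $G:\{1,\dots,q\}^j\to\{\pm1\}$. Output $(j,G,G(X_{\le j}))$. Distinct inputs have distinct posteriors, so $H(\pi)=m\log q$. Also $I\le u_0$, and the prefix $X_{\le i}$ has loss at most $u_i$.

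Let W be any release. Let $\epsilon_j$ be the least probability of error in guessing $X_{\le j}$ from W. Put $\epsilon_0=0$ and $a_r=\epsilon_{r+1}-\epsilon_r\ge0$.

A sign with mean b has entropy at least $(1-b^2)\log2$. If the prefix has conditional law ν, then $b=\sum_z\nu(z)G(z)$ satisfies $E_Gb^2=\sum_z\nu(z)^2\le\max_z\nu(z)$. Hence
$$\ell(W)\ge\sum_{j=1}^m(u_{j-1}-u_j)\epsilon_j=\sum_{r<m}a_ru_r.$$
In particular, $\epsilon_j\le\ell(W)/u_{m-1}$. The inequality $x\le e^{x-1}$ gives
$$\sum_{j\le i}\epsilon_j=\sum_{r<i}a_r(i-r)\le\frac{e^{\eta i}}{e\eta\log2}\,\ell(W).$$
Apply Fano's inequality to each coordinate, using $h(x)\le2\sqrt x$:
$$H(X_{\le i}\mid W)\le\frac{e^{\eta i}\log q}{e\eta\log2}\,\ell(W)+2m\sqrt{\ell(W)/u_{m-1}}.$$
For $u\in(u_i,u_{i-1}]$, release $X_{\le i}$. Integrating the last bound with $\ell(W)\le\lambda u$ gives
$$\int_0^I\rho(u,\lambda u)\frac{du}u\le\lambda\log q\cdot\frac{(m-1)(e^\eta-1)+e^\eta}{e\eta}+O_{m,\eta}(1).$$
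Divide by $H(\pi)$. Let $q\to\infty$, then $m\to\infty$, then $\eta\to0$. The right side tends to $\lambda/e$.

*Optimality of 1.* Take a piecewise smooth task with $d>0$. By Theorem 4(b), whose proof does not use the present theorem, the integral is asymptotic to $\frac d2\log(1+\lambda)\log(1/\Delta)$. By Lemma 4 below, $R(\Delta)\le F_{n(\Delta)}\sim\frac d2\log(1/\Delta)$. Finally, $\log(1+\lambda)/\lambda\to1$ as $\lambda\to0$. □

**Proof of Theorem 4(a).** Here $I=H(Y)$ and $\ell(W)=H(Y\mid W)$. Let Z reveal Y with probability $1-D/I$ and a blank otherwise. It has loss D, and $I(X;Z\mid W)=(1-D/I)\,\ell(W)$. Conversely, every release of loss at most D has rate at least I − D. Lemma 3 with v = I gives the matching bound. □

The next two lemmas concern a piecewise smooth task of dimension d. Write $Y[s]=Y^{\lfloor s/D\rfloor}$. All limits are taken as $D\to0$.

**Lemma 4 (Learning rate).** *For $0<s<t$,*
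$$I(X;Y[t]\mid Y[s])\to\frac d2\log\frac ts,\qquad \frac{\ell(Y[s])}D\to\frac d{2s}.$$

*Proof.* Let $\Gamma(\mu)$ denote the first quantity when π has law μ. By Lemma 2(b), $0\le\Gamma(\mu)\le M$ for small D, with M independent of μ. If $\mu=\sum_iw_i\mu_i$ is a finite mixture with index J, the chain rule gives
$$0\le\Gamma(\mu)-\sum_iw_i\Gamma(\mu_i)=I(J;Y[t]\mid Y[s])\le H(J\mid Y[s]).\tag{5}$$

This has two consequences. First, if the $\mu_i$ are mutually singular, J is a function of π and the right side tends to zero by Lemma 2(c). The claimed limit thus passes to such mixtures, with the averaged dimension.

Second, two laws μ, μ′ at total variation distance ε have a common mixture component of weight 1 − ε. Applying (5) to each gives $|\Gamma(\mu)-\Gamma(\mu')|\le\epsilon M+h(\epsilon)$. The claimed limit thus passes to total variation limits along which the dimensions converge.

The claim holds trivially for a point mass. By Clarke and Barron's theorem, it holds for the uniform law on a closed cube in a chart. A law with a density in one chart is a total variation limit of finite mixtures of such laws, on cubes with disjoint interiors. A piecewise smooth law is in turn a limit of finite mixtures of mutually singular one-chart laws, with converging mean dimension. This proves the first limit.

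For the second, put $N=\lfloor t/D\rfloor-\lfloor s/D\rfloor$. Monotonicity gives $N\ell(Y[t])\le\Gamma\le N\ell(Y[s])$. Let $D\to0$, and then let s and t approach each other. □

**Lemma 5 (Learning after an arbitrary release).** *Let $d>0$ and $a>0$, and let $W=W_D$ be releases with $\ell(W)\le aD$. For $0\le s<t$,*
$$\limsup I(X;Y[t]\mid W,Y[s])\le\frac d2\log\frac{d+2at}{d+2as}.$$

*Proof.* Fix $\epsilon>0$ and put $\gamma=1+\epsilon$.

*Patches.* At a point q of one of the manifolds, use the norm $\|z\|^2=\sum_yz_y^2/q_y$ on the support of q. On a small enough neighbourhood of q in the manifold:

1. every point p satisfies $\gamma^{-1}\le p_y/q_y\le\gamma$ on that support;
2. the component of any chord p − p′ orthogonal to the tangent space at q has squared norm at most $\epsilon\|p-p'\|^2$.

Choose finitely many disjoint Borel patches, each inside one piece and one such neighbourhood, that contain $p_X$ with probability at least $1-\epsilon/k$. Let J be the index of the patch, with J = 0 on the remainder.

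Property 1 extends to the convex hull of a patch. On that hull, Taylor's formula gives
$$\frac{\|p-p'\|^2}{2\gamma}\le\mathrm{KL}(p\|p')\le\frac\gamma2\|p-p'\|^2.\tag{6}$$

*One patch.* Condition on a value of W and on a patch of dimension r, and work in the coordinates $z_y/\sqrt{q_y}$. Let $\bar p$ and Σ be the conditional mean and covariance of $p_X$. Let $u=E\,\mathrm{KL}(p_X\|\bar p)$ be the conditional loss. By (6), $\operatorname{tr}\Sigma\le2\gamma u$.

Apply property 2 to two independent copies of $p_X$. It shows that the variance orthogonal to the tangent space is at most $\epsilon\operatorname{tr}\Sigma$. Hence the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of Σ satisfy $\sum_{i>r}\sigma_i\le\epsilon\operatorname{tr}\Sigma$.

For $j\ge1$, let $\hat p$ be the empirical law of $Y^j$. Given X, it has mean $p_X$ and covariance at most $(\gamma/j)\mathrm{Id}$. The estimator $\bar p+\Sigma(\Sigma+\frac\gamma j\mathrm{Id})^{-1}(\hat p-\bar p)$ therefore has mean squared error at most $\sum_i\sigma_i/(1+j\sigma_i/\gamma)$. The posterior mean does at least as well, and it lies in the convex hull of the patch. By (6), and by concavity applied to the top r eigenvalues, the conditional loss after observing $Y^j$ is at most
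$$\gamma^2\Big(\frac{ru}{r+2ju}+\epsilon u\Big),$$
where 0/0 is read as 0.

*Averaging.* The function $ru/(r+2ju)$ is jointly concave and non-decreasing in (r,u). Set r = u = 0 on the remainder. Then r has mean at most d, and u has mean at most aD. The remainder's own contribution to the loss is at most aD, and at most ε/j by Lemma 2(b). Thus
$$\ell(W,J,Y^j)\le\gamma^2\Big(\frac{daD}{d+2jaD}+\epsilon aD\Big)+\min\{aD,\epsilon/j\}.$$
By the chain rule,
$$I(X;Y[t]\mid W,Y[s])\le H(J\mid W)+\sum_{j=\lfloor s/D\rfloor}^{\lfloor t/D\rfloor-1}\ell(W,J,Y^j).$$
The entropy tends to zero by Lemma 2(c). The term j = 0, if present, is at most aD. Passing from Riemann sums to integrals bounds the limit superior by
$$\int_s^t\Big[\gamma^2\Big(\frac{da}{d+2ax}+\epsilon a\Big)+\min\{a,\epsilon/x\}\Big]dx.$$
Letting $\epsilon\to0$ completes the proof. □

**Proof of Theorem 4(b).** *Upper bound.* Fix $t>d/2$. By Lemma 4, $n(D)\le\lfloor t/D\rfloor$ for small D, so $Y^{n(D)}$ has at most the regret of $Y[t]$. If d = 0, that regret is at most λt by Lemma 2(a), and we let $t\downarrow0$. If d > 0, apply Lemma 5 to nearly worst competitors, with a = λ and s = 0:
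$$\limsup\operatorname{reg}_{\lambda D}(Y[t])\le\frac d2\log\Big(1+\frac{2\lambda t}d\Big).$$
Let $t\downarrow d/2$.

*Lower bound.* Assume d > 0, and let $Z=Z_D$ be any releases with $\ell(Z)\le D$. Fix $t>s>d/(2\lambda)$. By Lemma 4, $Y[s]$ is an admissible competitor for small D. Data processing and conditional independence give
$$I(X;Z\mid Y[s])\ge I(Y[t];Z\mid Y[s])=I(X;Y[t]\mid Y[s])-I(X;Y[t]\mid Z,Y[s]).$$
Use Lemma 4 on the first term, and Lemma 5 with a = 1 on the second:
$$\liminf\operatorname{reg}_{\lambda D}(Z)\ge\frac d2\log\frac ts-\frac d2\log\frac{d+2t}{d+2s}.$$
As $t\to\infty$, the right side tends to $\frac d2\log(1+\frac d{2s})$. Letting $s\downarrow d/(2\lambda)$ gives $\frac d2\log(1+\lambda)$. □

**Proof of Proposition 2.** We adapt the hidden subgroup of Anonymous (2027). Fix $0<a<\alpha$, $\epsilon>0$ and a release V with $\ell(V)\le v$. Mutual information is a supremum over finite partitions, so there is a finite-valued function Q of X with
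$$av+\ell(Q)\le\Delta,\qquad I(Q;Z)\ge I(X;Z)-\epsilon.$$
Purify a coin of bias a against the conditional probabilities of (Q,V,Z,Y) given X. This gives a set $\mathcal A$ of inputs, of probability a, whose indicator is independent of (Q,V,Z,Y).

On $\mathcal A$, let W = (1,V) and S = Q. Off $\mathcal A$, let W = (0,Q) and let S be a blank. Then $\ell(W)=a\ell(V)+(1-a)\ell(Q)\le\Delta$, and
$$I(S;Z)=aI(Q;Z),\qquad I(S;W)=h(a)+aI(Q;V)\le h(a)+aI(X;V).$$
Subtract, optimise over V, and let $\epsilon\to0$ and $a\uparrow\alpha$. □
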